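# An Index Identity and Single-Branch Constraint Qualifications for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local solution of a mathematical program with equilibrium constraints (MPEC) whose data are continuous near the solution and differentiable at it. With $k$ degenerate complementarity pairs, M-stationarity means that the KKT condition holds for one of $3^k$ nonlinear programs, each of which relaxes some of the $2^k$ branches. We prove an index identity that needs no constraint qualification: integers can be attached to the relaxations that satisfy the KKT condition or are singular, in a sense defined below, so that their sum over the relaxations of every branch is one.

It follows that M-stationarity holds under a qualification attached to a single branch, strictly weaker than the MPEC Guignard and MPEC Abadie constraint qualifications. For continuously differentiable data it suffices that the relaxations of one branch have local error bounds. In general none of these error bounds can be omitted, and the Abadie condition cannot replace them. For quasiconvex data, a primal form of the identity is necessary and sufficient for local optimality.

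**Key words:** equilibrium constraints, M-stationarity, constraint qualifications, error bounds, optimality conditions

**AMS subject classification:** 49K10, 90C30, 90C33

## 1 Introduction

The subject of this paper is the problem

$$
\text{(MPEC)}\qquad \min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^\top H(z)=0,
$$

with $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ and $G,H:R^n\to R^m$. Near a feasible point it splits into finitely many nonlinear programs, called branches.

Ye [16, Theorems 3.1 and 3.2] showed that a local solution is M-stationary under the MPEC Abadie constraint qualification (CQ), and listed further CQs for the same conclusion. Among them are the Mangasarian-Fromovitz CQ (MFCQ) and the Slater condition imposed on all branches. See also Flegel and Kanzow [5].

The hypothesis was later weakened to the MPEC Guignard CQ (MPEC GCQ), see [6, 10]. Other sufficient conditions include generalized quasinormality [13], directional conditions [7] and AM-regularity [1]. Guo and Lin [8] identified the weakest possible CQ. It is a cone inclusion that restates M-stationarity for all objectives, so it leaves the task of finding conditions that imply it.

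The closest earlier result is due to Harder [11]. Using the Poincaré-Miranda theorem, he proved that under MPEC GCQ every branch has a KKT multiplier that is also an M-multiplier. Wang and Biegler [15] call this property piecewise M-stationarity.

We improve both the hypothesis and the conclusion of these theorems. Our main result, Theorem 2.1, is an identity valid at every local solution. It has two consequences.

1. M-stationarity holds under a CQ attached to one branch, which is strictly weaker than MPEC GCQ (Theorem 3.1). For continuously differentiable data this CQ follows from error bounds for the relaxations of that branch. No assumption is made on the other branches, and they may have no KKT multiplier.
2. Under MPEC GCQ, the sign patterns of the M-multipliers cover every branch exactly once when counted with suitable integer weights. Harder's theorem says that they cover every branch at least once. The exact count yields multiplier rules that couple different complementarity pairs (Corollary 2.1).

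We also show that [16, Proposition 3.1] is false as stated, and we prove the Arrow-Hurwicz-Uzawa case of [16, Theorem 3.2], which relied on it.

Throughout, $z^*$ is feasible, and all data are continuous near $z^*$ and Fréchet differentiable at $z^*$. Norms are Euclidean unless indicated, and $b_+$ is the componentwise positive part of a vector $b$.

## 2 Stationary patterns and the index identity

### 2.1 Branches, relaxations and dual conditions

As in [16], let $I_g=\{i:g_i(z^*)=0\}$ and

$$
\alpha=\{i:G_i(z^*)=0<H_i(z^*)\},\quad \beta=\{i:G_i(z^*)=0=H_i(z^*)\},\quad \gamma=\{i:G_i(z^*)>0=H_i(z^*)\}.
$$

We assume $\beta=\{1,\dots,k\}$ with $k\ge1$. All constraints that matter are written as inequalities $c_j(z)\le0$, $j\in J$. The index set $J$ is the disjoint union of the following blocks.

| Block | Functions $c_j$ |
|---|---|
| $J_*$ | $g_i\ (i\in I_g)$, all $\pm h_i$, $\pm G_i\ (i\in\alpha)$, $\pm H_i\ (i\in\gamma)$ |
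| $J_i^0,\ i\in\beta$ | $-G_i$ and $-H_i$ |
| $J_i^1,\ i\in\beta$ | $H_i$ |
| $J_i^2,\ i\in\beta$ | $G_i$ |

Every $c_j$ vanishes at $z^*$. Put $a_j=\nabla c_j(z^*)$, let $A$ be the matrix with rows $a_j^\top$, and let $\Phi_i=\min\{G_i,H_i\}$. In a small ball $U$ around $z^*$, a point $z$ is feasible if and only if

$$
c_j(z)\le0\quad(j\in J_*),\qquad \Phi_i(z)=0\quad(i\in\beta). \tag{1}
$$

Let $\mathcal T$ be the Bouligand tangent cone of the feasible set at $z^*$, and let

$$
\mathcal T^{lin}=\{d:\ a_j^\top d\le0\ (j\in J_*),\ \ \min\{\nabla G_i(z^*)^\top d,\nabla H_i(z^*)^\top d\}=0\ (i\in\beta)\}.
$$

One always has $\mathcal T\subseteq\mathcal T^{lin}$. MPEC Abadie CQ means equality, and MPEC GCQ means $\mathcal T^{lin}\subseteq\operatorname{cl\,conv}\mathcal T$.

**Definition 2.1 (Branches and patterns)** *A branch is a vector $\sigma\in\{1,2\}^k$. Its constraints are those in $J_*$ and in $J_i^0\cup J_i^{\sigma_i}$, $i\in\beta$. A pattern is a vector $\pi\in\{0,1,2\}^k$. It defines the program*

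$$
\text{NLP}(\pi)\qquad \min f(z)\quad\text{s.t.}\quad c_j(z)\le0,\quad j\in J(\pi):=J_*\cup\bigcup_{i\in\beta}J_i^{\pi_i}.
$$

*We write $\pi\preceq\sigma$, and call NLP($\pi$) a relaxation of $\sigma$, if $\pi_i\in\{0,\sigma_i\}$ for all $i$. We set $\chi_\pi(\sigma)=1$ in this case and $\chi_\pi(\sigma)=0$ otherwise. The support of $\pi$ is $\{i:\pi_i\ne0\}$.*

Thus $\sigma_i=1$ means $G_i\ge0=H_i$, and $\sigma_i=2$ means $H_i\ge0=G_i$. These are the branches MPEC$(\beta_1,\beta_2)$ of [16].

**Definition 2.2 (Stationary pattern)** *A pattern $\pi$ is stationary if $z^*$ is a KKT point of NLP($\pi$).*

In the usual notation, this means that there is a multiplier $\lambda$ with

$$
0=\nabla f(z^*)+\sum_{i\in I_g}\lambda_i^g\nabla g_i(z^*)+\sum_{i=1}^q\lambda_i^h\nabla h_i(z^*)-\sum_{i=1}^m\big[\lambda_i^G\nabla G_i(z^*)+\lambda_i^H\nabla H_i(z^*)\big],
$$

with $\lambda^g_{I_g}\ge0$, $\lambda^G_\gamma=0$, $\lambda^H_\alpha=0$, and such that for $i\in\beta$,

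$$
\lambda_i^G,\lambda_i^H\ge0\ \text{ if }\pi_i=0,\qquad \lambda_i^G=0\ge\lambda_i^H\ \text{ if }\pi_i=1,\qquad \lambda_i^H=0\ge\lambda_i^G\ \text{ if }\pi_i=2. \tag{2}
$$

Hence $z^*$ is M-stationary exactly when some pattern is stationary, and S-stationary exactly when the zero pattern is. It is piecewise M-stationary exactly when every branch has a stationary relaxation.

The next notion describes the only obstruction that we shall meet. Its sign condition is modeled on quasinormality [4, 13], and the use of directions follows [7].

**Definition 2.3 (Singular pattern)** *For $B\subseteq\beta$ let $J(\pi,B)=J_*\cup\bigcup_{i\in B}J_i^{\pi_i}$. The pattern $\pi$ is singular if there exist*

- *a set $B\subseteq\beta$ and a nonzero $\mu\in R_+^J$, vanishing outside $J(\pi,B)$, with $A^\top\mu=0$,*
- *a direction $d\in\mathcal T^{lin}\setminus\operatorname{cl\,conv}\mathcal T$ and points $z^\nu=z^*+\tau_\nu d^\nu$ with $\tau_\nu\downarrow0$, $d^\nu\to d$,*

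*such that for every $\nu$,*

$$
\Phi_i(z^\nu)=0\qquad\forall i\in\beta\setminus B, \tag{3}
$$

$$
c_j(z^\nu)>0\iff\mu_j>0\qquad\forall j\in J(\pi,B). \tag{4}
$$

Singularity does not depend on $f$. Note that (4) is an equivalence. This is what allows error bounds to be used in §3.

### 2.2 Three lemmas

Let $Y$ consist of three copies of $[0,1]$ glued at $0$. Its points are written $(s,r)$, where $s\in\{0,1,2\}$ names the copy and $r\in[0,1]$. For a set $\mathcal R$ of patterns put

$$
Y_\pi=\{((\pi_i,r_i))_{i}: r\in[0,1]^k\},\qquad Y_{\mathcal R}=\bigcup_{\pi\in\mathcal R}Y_\pi\subseteq Y^k .
$$

The components of $t\in Y_{\mathcal R}$ are denoted by $t_i=(s_i,r_i)$.

Set $\delta(0)=1$ and $\delta(1)=\delta(2)=-1$. For $\rho\ge0$, inspection of the three blocks gives

$$
c_j(z)\le\rho\ \ (j\in J_i^s)\quad\text{and}\quad\delta(s)\Phi_i(z)\le0\qquad\Longrightarrow\qquad|\Phi_i(z)|\le\rho. \tag{5}
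$$

The first lemma extends the Poincaré-Miranda theorem from a cube to $Y_{\mathcal R}$, by the classical no-retraction argument. The function $u$ in its proof plays the role of a design in the theory of Nullstellensatz refutations [3].

**Lemma 2.1** *Suppose that the constant function $1$ on $\{1,2\}^k$ is not an integer combination of the $\chi_\pi$ with $\pi\notin\mathcal R$. Let $W=[-1,1]^N$ with $N\ge0$, and let $\Psi:Y_{\mathcal R}\times W\to R^k$ and $V:Y_{\mathcal R}\times W\to W$ be continuous. Then there is $(t,v)$ such that $V(t,v)=v$ and, for every $i\in\beta$,*

$$
\Psi_i(t,v)=0\ \text{ if } r_i<1,\qquad \delta(s_i)\Psi_i(t,v)\le0\ \text{ if } r_i=1. \tag{6}
$$

**Proof.** Since $\chi_0=1$, the zero pattern belongs to $\mathcal R$. Let $\Gamma$ be the group of integer functions on $\{1,2\}^k$ modulo the subgroup generated by the $\chi_\pi$, $\pi\notin\mathcal R$.

Put $l=k+N$ and $\mathcal R'=\mathcal R\times\{0,1\}^N$. Define $u:\{0,1,2\}^l\to\Gamma$ by

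$$
u(\pi,\eta)=(-1)^{|\pi|+|\eta|}[\chi_\pi]\ \text{ if }\eta\in\{0,1\}^N,\qquad u(\pi,\eta)=0\ \text{ otherwise},
$$

where $|\cdot|$ counts nonzero entries. Then $u$ vanishes outside $\mathcal R'$, and $u(0)=[1]\ne0$. The three values of $u$ obtained by varying any one coordinate add up to zero. For the last $N$ coordinates this is clear. For the first $k$ it follows from

$$
\chi_{(\dots,0,\dots)}=\chi_{(\dots,1,\dots)}+\chi_{(\dots,2,\dots)} .
$$

Form $Y'=Y_{\mathcal R'}\subseteq Y^l$, which is contractible by scaling all $r_i$ to zero. Define $P:Y'\to[-1,1]^l$ by $P_i=\delta(s_i)r_i$. The last $N$ components of $P$ identify $Y'$ with $Y_{\mathcal R}\times W$.

We claim that every continuous $Q:Y'\to[-1,1]^l$ agrees with $P$ at some point. Suppose not, and let $X=\{t\in Y':\max_i r_i=1\}$. On $X$ we have $\|P\|_\infty=1$, so $P-\theta Q\neq0$ there for $0\le\theta<1$, and also for $\theta=1$ by assumption. The map $P-Q$ has no zero on the contractible space $Y'$. Therefore $P|_X:X\to R^l\setminus\{0\}$ is homotopic to a constant.

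Rescaling $r$ to $r/\|r\|_1$ identifies $X$ with the simplicial complex whose facets are

$$
\Delta_\zeta=[(1,\zeta_1),\dots,(l,\zeta_l)],\qquad\zeta\in\mathcal R'.
$$

Under this identification, $P/\|P\|_1$ is the simplicial map $(i,s)\mapsto\delta(s)e_i$ into the boundary of the cross-polytope. The chain $\sum_\zeta u(\zeta)\Delta_\zeta$ is a reduced cycle, by the zero-sum property of $u$. Its image has the coefficient $u(0)\ne0$ at $[e_1,\dots,e_l]$. The target has no $l$-simplices, so the image is nonzero in reduced homology with coefficients in $\Gamma$. This is impossible for a map homotopic to a constant, and the claim follows.

For $i\le k$ let $Q_i$ be the projection of $P_i-\Psi_i$ onto $[-1,1]$, and let the last $N$ components of $Q$ be $V$. The equation $P=Q$ then gives $V(t,v)=v$ and (6). ∎

**Lemma 2.2** *If $\mathcal R\ne\emptyset$, there are continuous functions $\theta_\pi\ge0$ on $Y_{\mathcal R}$, $\pi\in\mathcal R$, with sum one, such that $\theta_\pi(t)>0$ and $r_i\ge1/2$ imply $\pi_i=s_i$.*

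**Proof.** The functions $\big(\tfrac12-\max\{r_i:s_i\ne\pi_i\}\big)_+$, with $\max\emptyset=0$, are continuous and satisfy the implication. The one belonging to $\pi$ equals $1/2$ on $Y_\pi$. Their sum is therefore positive, and we divide by it. ∎

We shall use Hoffman's bound [12]: there is a constant $C$, depending only on $A$, such that

$$
\operatorname{dist}(x,\{w:b+Aw\le0\})\le C\|(b+Ax)_+\|
$$

for all $x$ and all $b$ for which the set on the left is nonempty.

**Lemma 2.3** *There is a continuous map $w:R^J\to R^n$ such that*

$$
A^\top(b+Aw(b))_+=0,\qquad\|w(b)\|\le C\|b_+\|\qquad\forall b\in R^J.
$$

**Proof.** The cone $\mathcal K=\{\mu\ge0:A^\top\mu=0\}$ has the polar $\mathcal K^\circ=\operatorname{range}A-R^J_+$. Let $\mu$ be the projection of $b$ onto $\mathcal K$ and put $b^\circ=b-\mu$. Then $b^\circ\in\mathcal K^\circ$ and $\mu^\top b^\circ=0$. Hence the polyhedron $\{w:b^\circ+Aw\le0\}$ is nonempty. Let $w(b)$ be its element of least norm.

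The vectors $\mu\ge0$ and $b^\circ+Aw(b)\le0$ are orthogonal, so $(b+Aw(b))_+=\mu$. Since $b^\circ\le b$, Hoffman's bound gives the norm estimate.

Let $b^\nu\to b$. Then $(b^\nu)^\circ\to b^\circ$, so every cluster point of the bounded sequence $w(b^\nu)$ lies in the polyhedron belonging to $b$. Hoffman's bound at $x=w(b)$ gives $\limsup\|w(b^\nu)\|\le\|w(b)\|$. By uniqueness of the least norm element, $w(b^\nu)\to w(b)$. ∎

### 2.3 Necessary and sufficient conditions

As in Halkin's multiplier rule [9], a fixed point argument lets us work with differentiability at $z^*$ alone.

**Theorem 2.1 (Index identity)** *Let $z^*$ be a local solution of MPEC. Then there are integers $\kappa_\pi$, equal to zero unless $\pi$ is stationary or singular, such that*

$$
\sum_{\pi\preceq\sigma}\kappa_\pi=1\qquad\text{for every branch }\sigma. \tag{7}
$$

**Proof.** Let $\mathcal R$ be the set of patterns that are neither stationary nor singular. If the assertion fails, then $\mathcal R$ satisfies the hypothesis of Lemma 2.1. We derive a contradiction by finding a singular pattern in $\mathcal R$.

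*Step 1: a continuous family of descent directions.* By Farkas' lemma, each $\pi\in\mathcal R$ has a vector $d_\pi$ with

$$
\nabla f(z^*)^\top d_\pi=-1,\qquad a_j^\top d_\pi\le0\quad(j\in J(\pi)).
$$

Using Lemma 2.2, put $d(t)=\sum_\pi\theta_\pi(t)d_\pi$. Let $K=1+\max_{j\in J,\pi\in\mathcal R}|a_j^\top d_\pi|$. Define continuous functions $\omega_j:Y_{\mathcal R}\to[0,1]$ by

$$
\omega_j(t)=\begin{cases}1,& j\in J_*,\\ (2r_i-1)_+,& j\in J_i^s\text{ and } s=s_i,\\ 0,& j\in J_i^s\text{ and } s\ne s_i.\end{cases}
$$

If $\omega_j(t)>0$, then $j\in J(\pi)$ for all $\pi$ with $\theta_\pi(t)>0$, and so $a_j^\top d(t)\le0$. If $\omega_j(t)=0$, we use $a_j^\top d(t)\le K-1$. In both cases

$$
a_j^\top d(t)-K(1-\omega_j(t))\le0. \tag{8}
$$

*Step 2: correction of the nonlinear terms.* For small $\tau>0$ and $(t,v)\in Y_{\mathcal R}\times[-1,1]^n$ define

$$
z(t,v)=z^*+\tau(d(t)+v),\qquad b_j(t,v)=\frac{c_j(z(t,v))}{\tau}-a_j^\top v-K(1-\omega_j(t)).
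$$

These functions are continuous. By differentiability at $z^*$,

$$
\tau^{-1}c_j(z(t,v))=a_j^\top(d(t)+v)+o(1), \tag{9}
$$

uniformly in $(t,v)$ as $\tau\downarrow0$. By (8) and (9), $b(t,v)_+\to0$ uniformly. Hence $V(t,v):=w(b(t,v))$ tends to zero uniformly, and it takes values in $[-1,1]^n$ for small $\tau$.

Apply Lemma 2.1 to $V$ and $\Psi_i(t,v)=\Phi_i(z(t,v))$. Let $(t,v)$ be the resulting point, which depends on $\tau$. Write $z=z(t,v)$ and $\mu=(b(t,v)+Av)_+$. Since $v=w(b(t,v))$, Lemma 2.3 gives

$$
A^\top\mu=0,\qquad \mu_j=\Big(\frac{c_j(z)}\tau-K(1-\omega_j(t))\Big)_+ . \tag{10}
$$

Moreover $v\to0$ and $\mu\to0$ as $\tau\downarrow0$. For small $\tau$ we therefore have $f(z)<f(z^*)$. By (9) we also have $\tau^{-1}c_j(z)<K$ for all $j$, so $\mu_j=0$ whenever $\omega_j(t)=0$.

If $r_i=1$, then (10) gives $c_j(z)\le\tau\|\mu\|$ for $j\in J_i^{s_i}$. If $r_i<1$, then $\Phi_i(z)=0$. Using (5) and (6), we obtain

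$$
|\Phi_i(z)|\le\tau\|\mu\|\qquad\forall i\in\beta. \tag{11}
$$

If $\mu$ were zero, $z$ would be feasible by (1), (10) and (11). This contradicts local optimality. Thus $\mu\ne0$ for all small $\tau$.

*Step 3: the violated constraints.* Choose $\pi\in\mathcal R$ with $t\in Y_\pi$ and put

$$
B=\{i\in\beta:\ r_i=1,\ \text{ or }\ \mu_j>0\text{ for some }j\in J_i^{\pi_i}\}.
$$

Since $\omega_j(t)=0$ for $j\notin J(\pi)$, the vector $\mu$ vanishes outside $J(\pi,B)$. For $i\notin B$ we have $r_i<1$, so (3) holds at $z$.

By (10), the equivalence (4) holds at $z$ for $j\in J_*$, and for $j\in J_i^{\pi_i}$ when $r_i=1$. It remains to consider $i\in B$ with $r_i<1$. Then some $j\in J_i^{\pi_i}$ has $\mu_j>0$, and hence $c_j(z)>0$. Since $\Phi_i(z)=0$, the constraints in $J_i^0$ are satisfied, so $\pi_i\ne0$. The block $J_i^{\pi_i}$ thus consists of $j$ alone, and (4) holds for it as well.

*Step 4: passage to the limit.* Choose $\tau_\nu\downarrow0$ along which $\pi$, $B$ and the support of $\mu$ are constant, and along which $d^\nu=d(t^\nu)+v^\nu$ converges to some $d$. Condition (4) involves only the support of $\mu$, so one of these vectors $\mu$ serves for all $\nu$.

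The limit $d$ is a convex combination of the vectors chosen in Step 1. Hence $a_j^\top d\le0$ for $j\in J_*$, and $\nabla f(z^*)^\top d=-1$. Dividing (11) by $\tau_\nu$ and passing to the limit shows that $d\in\mathcal T^{lin}$. By local optimality, $\nabla f(z^*)^\top x\ge0$ for all $x\in\operatorname{cl\,conv}\mathcal T$, so $d\notin\operatorname{cl\,conv}\mathcal T$. Thus $\pi\in\mathcal R$ is singular, a contradiction. ∎

**Corollary 2.1** *Let $z^*$ be a local solution at which MPEC GCQ holds.*

*(a) Identity (7) holds with $\kappa_\pi=0$ for every nonstationary $\pi$.*

*(b) Either $z^*$ is S-stationary, or there are two different stationary patterns with the same support.*

*(c) For each nonempty $D\subseteq\beta$, select arbitrarily one pattern with support $D$. Then some unselected pattern is stationary.*

**Proof.** Under MPEC GCQ no direction $d$ is available in Definition 2.3. This proves (a).

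For (b) we imitate the Mirsky-Newman argument for exact covering systems. Encode $\sigma_i$ by $\xi_i=\pm1$. Then $\chi_\pi$ is a product of factors $(1\pm\xi_i)/2$ over the support of $\pi$, and (7) is an identity between multilinear polynomials. Among the patterns with $\kappa_\pi\ne0$, choose one whose support $D$ is maximal. If $z^*$ is not S-stationary, then $D\ne\emptyset$. The monomial $\prod_{i\in D}\xi_i$ must cancel, and only another pattern with support $D$ can cancel it.

Part (c) follows from (b). ∎

**Remark.** Evaluating (7) at one branch recovers piecewise M-stationarity under MPEC GCQ [11, 15]. As properties of $z^*$, that condition and (a) are both equivalent to $\nabla f(z^*)^\top d\ge0$ on $\mathcal T^{lin}$, as one sees by applying (a) to the linearized problem. The identity, however, says more about which multipliers exist. For $k=2$, the patterns $(1,0)$, $(0,1)$, $(2,2)$ cover all four branches. By (c), all three can nevertheless be deleted from the M-stationary condition at once.

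The next example shows that every identity (7) with nonnegative coefficients occurs with no further stationary patterns. We make no such claim for signed coefficients.

**Example 2.1** Let $\chi_{\pi^1}+\dots+\chi_{\pi^L}=1$ and $0<\varepsilon<1/k$. Let $(p_i^l,q_i^l)$ be $(\varepsilon,\varepsilon)$, $(0,-1)$ or $(-1,0)$ according as $\pi^l_i$ is $0$, $1$ or $2$. Consider

$$
\min w\quad\text{s.t.}\quad (p^l)^\top x+(q^l)^\top y\le w\ \ (l=1,\dots,L),\qquad x,y\ge0,\quad x^\top y=0.
$$

At the origin, the pairs $(\lambda^G,\lambda^H)$ are the convex combinations $\sum_l\theta_l(p^l,q^l)$. Each $\pi^l$ is stationary, so the origin is optimal on every branch.

Suppose such a combination satisfies (2) for a pattern $\pi$. Choose $\sigma$ and $l$ with $\pi\preceq\sigma$ and $\pi^l\preceq\sigma$. For $i$ in the support of $\pi^l$, we have $\lambda_i^G\ge0$ if $\sigma_i=1$, and $\lambda_i^H\ge0$ if $\sigma_i=2$. Hence the patterns with the opposite nonzero entry at $i$ have total weight at most $\varepsilon(1-\theta_l)$. Every $\pi^{l'}$ with $l'\ne l$ has such an entry, because it shares no branch with $\pi^l$. Thus $1-\theta_l\le k\varepsilon(1-\theta_l)$, which forces $\theta_l=1$ and $\pi=\pi^l$.

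Under generalized convexity the identity has a primal form in which no singular patterns appear.

**Theorem 2.2 (Necessary and sufficient condition)** *Suppose that $f$ and all $c_j$, $j\in J$, are quasiconvex on $U$. Then $z^*$ is a local solution of MPEC if and only if (7) holds with integers $\kappa_\pi$ that vanish unless $z^*$ is a local solution of NLP($\pi$).*

*If in addition $f$ is pseudoconvex at $z^*$ and MPEC GCQ holds, then $z^*$ is a local solution if and only if (7) holds with integers supported on the stationary patterns.*

**Proof.** If such an identity holds, then every branch has a relaxation solved locally by $z^*$. So $z^*$ is a local solution on every branch, and hence of MPEC.

Conversely, shrink $U$ so that $z^*$ is optimal in $U$. Let $\mathcal R$ be the set of $\pi$ for which $z^*$ is not a local solution of NLP($\pi$). For each $\pi\in\mathcal R$ choose $z_\pi\in U$, feasible for NLP($\pi$), with $f(z_\pi)<f(z^*)$.

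Suppose the identity fails, and put $z(t)=\sum_\pi\theta_\pi(t)z_\pi$. By quasiconvexity, $f(z(t))<f(z^*)$, the constraints in $J_*$ hold at $z(t)$, and those in $J_i^{s_i}$ hold when $r_i=1$. Apply Lemma 2.1 with $N=0$ and $\Psi_i(t)=\Phi_i(z(t))$. By (5) and (6), the resulting $z(t)$ satisfies (1), a contradiction.

For the last assertion, necessity is Corollary 2.1(a). For sufficiency, let $\pi$ be stationary and let $z\in U$ be feasible for NLP($\pi$). As in [16, Theorem 2.3], quasiconvexity gives $a_j^\top(z-z^*)\le0$ for $j\in J(\pi)$. Hence $\nabla f(z^*)^\top(z-z^*)\ge0$, and pseudoconvexity gives $f(z)\ge f(z^*)$. The first assertion now applies. ∎

## 3 Constraint qualifications on a single branch

**Definition 3.1 (Branch CQ)** *The branch CQ holds for $\sigma$ at $z^*$ if no pattern $\pi\preceq\sigma$ is singular.*

**Theorem 3.1** *Let $z^*$ be a local solution of MPEC, and suppose that the branch CQ holds for one branch $\sigma$. Then $z^*$ is M-stationary, with a multiplier that satisfies (2) for some $\pi\preceq\sigma$.*

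**Proof.** By (7), some $\pi\preceq\sigma$ has $\kappa_\pi\ne0$. This pattern is not singular, so it is stationary. ∎

We now give sufficient conditions for the branch CQ. A function and its negative cannot both be positive. By (4), the support of $\mu$ therefore never contains both halves of an equality constraint, and $\mu$ remains nonzero when the halves are merged into one multiplier.

**Proposition 3.1** *The branch CQ holds for every branch under MPEC GCQ. The same is true under the no nonzero abnormal multiplier CQ (NNAMCQ) of [16, Definition 2.10].*

**Proof.** MPEC GCQ excludes the direction $d$ in Definition 2.3. NNAMCQ says that the M-stationary system with $\nabla f(z^*)$ deleted has only the zero solution, so it excludes $\mu$. ∎

**Definition 3.2 (Local error bound)** *NLP($\pi$), with feasible set $Z_\pi$, has a local error bound at $z^*$ if there is $M>0$ such that*

$$
\operatorname{dist}(z,Z_\pi)\le M\sum_{j\in J(\pi)}c_j(z)_+\qquad\text{for all }z\text{ near }z^*.
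$$

**Proposition 3.2** *Let the functions $c_j$ be continuously differentiable near $z^*$. If NLP($\pi$) has a local error bound at $z^*$ for every $\pi\preceq\sigma$, then the branch CQ holds for $\sigma$.*

**Proof.** Suppose that $\pi\preceq\sigma$ is singular, with $B$, $\mu$ and $z^\nu$ as in Definition 2.3. Let $\pi'$ agree with $\pi$ on $B$ and vanish elsewhere, so that $\pi'\preceq\sigma$. By (3) and (4), the constraints of NLP($\pi'$) violated at $z^\nu$ are exactly those with $\mu_j>0$.

Put $\rho_\nu=\sum_{\mu_j>0}c_j(z^\nu)$. Then $\rho_\nu>0$ and $\rho_\nu\to0$. For large $\nu$ there is $y^\nu\in Z_{\pi'}$ with $\|y^\nu-z^\nu\|\le2M\rho_\nu$. The function $\varphi=\sum_j\mu_jc_j$ satisfies $\varphi(y^\nu)\le0$, and therefore

$$
\varphi(z^\nu)-\varphi(y^\nu)\ge\rho_\nu\min\{\mu_j:\mu_j>0\}.
$$

But $\nabla\varphi(z^*)=0$ and $\nabla\varphi$ is continuous. By the mean value theorem the left side is $o(\rho_\nu)$, a contradiction. ∎

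The following classical conditions involve only one nonlinear program, the branch itself.

**Definition 3.3** *Let $j$ range over the constraints of the branch $\sigma$.*

*(a) The branch is quasinormal if there is no nonzero $\mu\ge0$ with $\sum_j\mu_ja_j=0$ for which some sequence $z^\nu\to z^*$ satisfies $c_j(z^\nu)>0$ whenever $\mu_j>0$.*

*(b) The branch satisfies the Arrow-Hurwicz-Uzawa (AHU) CQ if some $d$ satisfies $a_j^\top d\le0$ for all $j$, with strict inequality whenever $c_j$ is not pseudoconcave at $z^*$.*

**Proposition 3.3** *For any branch $\sigma$, the AHU CQ implies quasinormality, and quasinormality implies the branch CQ.*

**Proof.** Assume (b), and suppose that $\mu$ and $z^\nu$ violate (a). From $\sum_j\mu_ja_j^\top d=0$ we see that $\mu_j>0$ only for pseudoconcave $c_j$. For these $j$, $c_j(z^\nu)>0$ implies $a_j^\top(z^\nu-z^*)>0$. This contradicts $\sum_j\mu_ja_j=0$.

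The second implication holds because, for $\pi\preceq\sigma$, every constraint of NLP($\pi$) is a constraint of the branch. ∎

MFCQ implies quasinormality, and so does the constant positive linear dependence condition (CPLD) for continuously differentiable data [2]. The Slater condition requires convex $c_j$ and a point $z^0$ of the branch at which the nonaffine constraints are strict. It implies (b) with $d=z^0-z^*$.

The MPEC AHU CQ of [16, Definition 3.4] also implies (b), for any branch whose linearized cone contains the direction in that definition. It includes the MPEC linear and MPEC weak reverse convex CQs.

The first example below shows that the branch CQ is strictly weaker than MPEC GCQ.

**Example 3.1** Let $G=z_1$, $H=z_2$ and $z^*=0$ in

$$
\min\,-z_3\quad\text{s.t.}\quad z_3^2-z_1\le0,\quad z_3-z_2\le0,\quad z_1,z_2\ge0,\quad z_1z_2=0.
$$

Every feasible point has $z_3\le0$, so $z^*$ is optimal. The descent direction $(0,1,1)$ lies in $\mathcal T^{lin}$. Hence MPEC GCQ fails, the branch $\sigma=2$ has no KKT multiplier, and $z^*$ is not piecewise M-stationary.

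The direction $(1,0,-1)$ verifies the AHU CQ for $\sigma=1$, so Theorem 3.1 applies. Indeed, $\lambda^g=(0,1)$, $\lambda^G=0$, $\lambda^H=-1$ is an M-multiplier.

The same direction verifies the MPEC AHU CQ. That CQ therefore does not imply MPEC Abadie CQ or the stronger MPEC Zangwill CQ, contrary to [16, Proposition 3.1].

Now add variables $z_4,z_5$ and the equations $z_4=0$, $z_4z_5=0$. MPEC GCQ still fails. The last constraint has zero gradient at $z^*$ and takes positive values nearby. So no branch is quasinormal, and NNAMCQ and the generalized quasinormality of [13] fail. AM-regularity [1] fails as well, since $e_5$ is a multiple of the gradient of $z_4z_5$ at points arbitrarily near $z^*$, but is not in the span of the constraint gradients at $z^*$.

Proposition 3.2 still applies to $\sigma=1$. In the first three variables, the relaxations $\pi=0$ and $\pi=1$ satisfy MFCQ, with directions $(1,1,0)$ and $(1,-1,-2)$. For continuously differentiable constraints, MFCQ implies a local error bound [14]. In the last two variables, the distance to the solution set is $|z_4|$.

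The next two examples concern the sharpness of Proposition 3.2.

**Example 3.2 (No error bound can be omitted)** Let $\sigma=(1,\dots,1)$ and fix $\pi\preceq\sigma$ with support $D$. Take $z=(x,y,w)\in R^{2k+1}$, $G=x$, $H=y$, $f=w$, and the constraints

$$
w^2+\sum_{i\notin D}(x_i+y_i)-\sum_{i\in S}x_i-\sum_{i\in D\setminus S}y_i\le0\qquad\forall S\subseteq D.
$$

At a feasible point, the choice $S=\{i\in D:x_i=0\}$ gives $w=0$. So the origin is optimal. It is not M-stationary, since no constraint gradient there has a $w$ component.

Let $\pi'\preceq\sigma$ differ from $\pi$ at an index $i$. Take the direction with $w=0$ and $x_l=y_l=\delta(\pi'_l)$ for all $l$, and multiply its $i$th pair by a large number. This direction satisfies all linearized constraints of NLP($\pi'$) strictly. Thus every relaxation of $\sigma$ other than NLP($\pi$) satisfies MFCQ and has a local error bound.

**Example 3.3 (The Abadie condition is not enough)** Consider

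$$
\min\ z_1-z_2\quad\text{s.t.}\quad z_2^4-z_1^2\le0,\quad z_1,z_2\ge0,\quad z_1z_2=0.
$$

The feasible set is $R_+\times\{0\}$, and the origin is optimal. Necessarily $(\lambda^G,\lambda^H)=(1,-1)$, so the origin is not M-stationary.

Yet all three relaxations satisfy the standard Abadie CQ, because each of their linearized directions with $d_1\ne0$ is a feasible direction. The branch $\sigma=1$ itself also has a local error bound. So the error bounds of Proposition 3.2 can be replaced neither by the Abadie CQ nor by an error bound for the branch alone.

We collect the sufficient conditions in one statement.

**Theorem 3.2** *Let $z^*$ be a local solution of MPEC and let $\sigma$ be a branch. Then $z^*$ is M-stationary, with a stationary pattern $\pi\preceq\sigma$, in each of the following cases.*

*(i) MPEC GCQ or NNAMCQ holds.*

*(ii) The constraints are continuously differentiable, and every relaxation of $\sigma$ has a local error bound at $z^*$.*

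*(iii) The branch $\sigma$ is quasinormal. In particular, it may satisfy MFCQ, the Slater condition, the AHU CQ or, for continuously differentiable data, CPLD.*

*(iv) The functions $f$ and $c_j$, $j\in J$, are quasiconvex near $z^*$, and every relaxation of $\sigma$ satisfies the standard Guignard CQ at $z^*$.*

**Proof.** Cases (i)-(iii) follow from Theorem 3.1 and Propositions 3.1-3.3. In case (iv), Theorem 2.2 gives $\pi\preceq\sigma$ such that $z^*$ is a local solution of NLP($\pi$). The Guignard CQ makes this pattern stationary. ∎

The implications behind (i)-(iii) are shown below. The middle column assumes continuously differentiable constraints.

$$
\begin{array}{ccccc}
\text{MPEC Abadie CQ}&&&&\text{Slater, AHU or MFCQ for }\sigma\\
\Downarrow&&&&\Downarrow\\
\text{MPEC GCQ or NNAMCQ}&&\text{error bounds for all }\pi\preceq\sigma&&\sigma\text{ quasinormal}\\
&\searrow&\Downarrow&\swarrow&\\
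&&\text{branch CQ for }\sigma&&
\end{array}
$$

Every CQ listed in [16, Theorem 3.2] falls under (i) or (iii), and the piecewise conditions in that list are needed on only one of the $2^k$ branches.
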